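# Exact zCDP Characterizations for Radial Noise, Permute-and-Flip and Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Harrison and Manurangsi proved that the optimal zero-concentrated differential privacy (zCDP) parameter of the Laplace mechanism equals its KL divergence, $\varepsilon+e^{-\varepsilon}-1$. We extend this identity to every dimension $d$ and every noise density proportional to $e^{-V(\|z\|_2)}$ with $V'$ positive and concave. For all such noise, the Rényi divergence divided by its order is nonincreasing in the order. In particular, we obtain the exact zCDP parameter of the $\varepsilon$-DP $\ell_2$ mechanism and show that it is at most $\varepsilon^2/(2d)$. We also determine the exact parameter in four cases that they left open: $k$-Randomized Response for every $k$, permute-and-flip, optimized unary encoding, and the continuous and discrete staircase mechanisms.

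| Mechanism | Tight zCDP bound | Asymptotics | Reference |
|---|---|---|---|
| Noise $Z$ with density $\propto e^{-V(\lVert z\rVert)}$, $V'>0$ concave | $\mathbb E[V(\lVert Z+\Delta e_1\rVert)-V(\lVert Z\rVert)]$ | $I\Delta^2/2$ as $\Delta\to0$ | Theorem 4 |
| $\varepsilon$-DP $\ell_2$ mechanism | $\mathbb E\lVert Z+\varepsilon e_1\rVert-d$, with $V(r)=r$ | $\varepsilon^2/(2d)$ as $\varepsilon\to0$ | Corollary 5 |
| $\varepsilon$-DP logistic noise | $\varepsilon\coth(\varepsilon/2)-2$ | $\varepsilon^2/6$ as $\varepsilon\to0$ | Corollary 5 |
| $\varepsilon$-DP permute-and-flip | $\max_{e^{-\varepsilon}\le\omega\le1}D_1\big(\mathrm{Ber}(1-\frac\omega2)\,\Vert\,\mathrm{Ber}(\frac{e^{-\varepsilon}}{2\omega})\big)$ | $\varepsilon^2/2$ as $\varepsilon\to0$ | Theorem 9 |
| $\varepsilon$-DP $k$-RR, all $k$ | $\rho\big(\varepsilon,\frac{e^\varepsilon-1}{e^\varepsilon-1+k}\big)$ | $\varepsilon^2/(4\log k)$ as $k\to\infty$ | Theorem 12 |
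| $\varepsilon$-DP optimized unary encoding | $\rho\big(\varepsilon,\frac12\tanh\frac\varepsilon2\big)$ | $\varepsilon^2/4$ as $\varepsilon\to0$ | Proposition 15 |
| $\varepsilon$-DP staircase noise $Z$ | $\rho\big(\varepsilon,\Pr[-\frac\Delta2\le Z<\frac\Delta2]\big)$ | $\varepsilon^2/2$ as $\varepsilon\to0$ | Proposition 16 |

**Table 1.** Summary of results. Here $I$ is the Fisher information of the noise in one coordinate. The function $\rho(\varepsilon,\tau)$ equals $\varepsilon\tau$ when $\tau\ge\coth(\varepsilon/2)-2/\varepsilon$. Otherwise it is given by the unique root of one scalar equation (Section 4.1).

## 1 Introduction

Systems that combine many differentially private computations [DMNS06] often account for them in Rényi DP (RDP) [Mir17] or in zCDP [DR16, BS16], whose parameters add under composition. Any slack in the parameter of one component is then paid each time that component runs. The best bound valid for all $\varepsilon$-DP mechanisms is $\varepsilon\tanh(\varepsilon/2)$, due to Steinke [Ste24].

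Harrison and Manurangsi [HM26] computed the exact parameters of specific mechanisms: Laplace, discrete Laplace, RAPPOR, $k$-Randomized Response ($k$-RR) with $k\le6$, and the worst bounded range mechanism. Each answer turned out to be a KL divergence, and they verified this mechanism by mechanism. They also showed that the KL divergence is not the answer for $k$-RR with large $k$. They asked for the answer in that case and for several other mechanisms.

Our main result, Theorem 4, shows that their Laplace theorem holds for a whole class of noise distributions in every dimension. The class contains Laplace, Gaussian, logistic and Huber noise, and the densities proportional to $e^{-\|z\|^\beta}$ for $1\le\beta\le2$. This range of $\beta$ is sharp already on the line (Proposition 6).

One consequence concerns the $\ell_2$ mechanism [HT10]. Its zCDP parameter is at most $\varepsilon^2/(2d)$, a factor of $d$ below the generic bound for small $\varepsilon$. At any zCDP level, it therefore comes within a factor $1+1/d$ of the Gaussian mechanism in mean squared error, while also satisfying pure DP.

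We then answer the questions of [HM26] on $k$-RR, permute-and-flip, unary encoding and the staircase mechanisms. Table 1 lists the bounds.

**Related work.** Symmetric log-concave noise has been analyzed under $(\varepsilon,\delta)$-DP by Vinterbo [Vin22]. Joseph, Kulesza and Yu [JKY25] gave a numerical $(\varepsilon,\delta)$ analysis of the $\ell_2$ mechanism and observed that its error approaches the Gaussian error as $d$ grows. High-dimensional comparisons with Gaussian noise appear in [DSZ21, WBP26]. Our bounds hold at each fixed dimension and at all Rényi orders.

Ghazi and Issa [GI23] identified the three-point pair that is extremal under simultaneous pure DP and total variation constraints, and showed that the staircase mechanism realizes it. We compute the zCDP parameter of that pair. A related but different quantity, the sub-Gaussian constant of a three-point law, is studied in [AMA25].

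**Properties of the bounds.** For radial noise we differentiate in the shift, as [HM26] do for Laplace noise. The derivative of $D_\alpha/\alpha$ turns out to be an average of a function that does not depend on $\alpha$, and a correlation inequality shows that this average decreases with $\alpha$. The hypothesis on $V'$ is the reverse of the convexity condition in the GHS inequality of Ellis, Monroe and Newman [EMN76], which we do not use.

For permute-and-flip, we show that two candidates are the worst case, and the answer is again a KL divergence. For the remaining mechanisms, $D_\alpha/\alpha$ is unimodal in $\alpha$, and we find exactly when its peak moves away from $\alpha=1$.

## 2 Preliminaries

### 2.1 Privacy Notions

A mechanism $M$ is *$\varepsilon$-DP* if $\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]$ for all neighboring inputs $x,x'$ and all events $S$. Throughout, $\varepsilon>0$.

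For mutually absolutely continuous distributions $P,Q$ and $\alpha>1$, write

$$F(\alpha)=\log\int P^\alpha Q^{1-\alpha},\qquad D_\alpha(P\|Q)=\frac{F(\alpha)}{\alpha-1},\qquad R(\alpha)=\frac{D_\alpha(P\|Q)}{\alpha}.$$

Note that $F(0)=F(1)=0$. When these quantities are finite, $R$ extends continuously to $R(1)=D_1(P\|Q)$, the KL divergence. The function $\log(P/Q)$ is the *privacy loss*.

A mechanism is *$\rho$-zCDP* if $R(\alpha)\le\rho$ for every $\alpha\geq1$ and every pair of output distributions on neighboring inputs. As in [HM26], it is *tightly-$\rho$-zCDP* if $\rho$ is the least such number. We use two facts from [BS16]. First, $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP. Second, $\rho$-zCDP implies $R(\alpha)\le m^2\rho$ for inputs joined by a chain of $m$ neighboring steps (group privacy).

The norm $\|\cdot\|$ is Euclidean. The *sensitivity* of an $\mathbb R^d$-valued function $g$ is the maximum of $\|g(x)-g(x')\|$ over neighboring inputs.

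### 2.2 Some Useful Inequalities

**Lemma 1 (Association [FKG71, KR80]).** *Let $m$ be a positive probability density on a product of two intervals. Suppose that $m(x,y)m(x',y')\ge m(x,y')m(x',y)$ whenever $x\le x'$ and $y\le y'$. If $A$ is nonincreasing and $w$ is nondecreasing in each coordinate, then $\mathbb E[Aw]\le\mathbb E[A]\,\mathbb E[w]$, provided the expectations are finite. On a single interval, the conclusion holds for every distribution.*

**Lemma 2 (Two-point bound [BS16, Ste24, HM26]).** *Suppose that $b\le P/Q\le a$, where $0<b<1<a$. Let $(P_0,Q_0)$ be the pair on two points whose likelihood ratios are $a$ and $b$. Then $D_\alpha(P\|Q)\le D_\alpha(P_0\|Q_0)$ for all $\alpha\geq1$.*

*Proof.* Bound $z^\alpha$ by its chord on $[b,a]$, and take expectations under $Q$ with $z=P/Q$. The case $\alpha=1$ follows by continuity. ∎

**Lemma 3 (Kearns–Saul inequality [KS98, BK13]).** *For $0<p<1/2$ and real $\lambda$,*

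$$\log(1-p+pe^\lambda)\le p\lambda+\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}.$$

## 3 Central DP Mechanisms

### 3.1 Radial Noise

Let $\psi:(0,\infty)\to(0,\infty)$ be concave. A positive concave function on a half-line is nondecreasing, so $V(r)=\int_0^r\psi$ is convex and increasing. Let $Z\in\mathbb R^d$ have density $f(z)\propto e^{-V(\|z\|)}$, and put

$$\kappa(t)=\mathbb E\big[V(\|Z+te_1\|)-V(\|Z\|)\big],\qquad I=\frac1d\,\mathbb E\,\psi(\|Z\|)^2 .$$

Thus $\kappa(t)$ is the KL divergence between $Z$ and its shift by a vector of length $t$.

**Theorem 4 (zCDP for radial noise).** *For every $d\ge1$ and every such $\psi$, the ratio $D_\alpha(Z+v\,\|\,Z)/\alpha$ is nonincreasing in $\alpha\ge1$ and nondecreasing in $\|v\|$. Consequently, if $g$ has sensitivity $\Delta$, then the mechanism $g(x)+Z$ is tightly-$\kappa(\Delta)$-zCDP. Moreover,*

$$\kappa(\Delta)\le I\Delta^2/2,\qquad\text{and}\qquad \kappa(\Delta)\sim I\Delta^2/2\ \text{ as }\Delta\to0.$$

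The choices $\psi(r)=\beta r^{\beta-1}$ with $1\le\beta\le2$, and $\psi(r)=\min(r,c)$, give generalized Gaussian and Huber noise. The theorem also covers independent noise in each coordinate. Rényi divergences add over coordinates, so the tight bound is then the supremum over neighbors of $\sum_i\kappa(|g_i(x)-g_i(x')|)$, with the one-dimensional $\kappa$.

We record two pure DP examples. The $\varepsilon$-DP *$\ell_2$ mechanism* adds noise with density proportional to $e^{-\varepsilon\|z\|/\Delta}$. The $\varepsilon$-DP *logistic mechanism* adds logistic noise of scale $\Delta/\varepsilon$ to a real-valued function.

**Corollary 5.**

*(a) The $\varepsilon$-DP $\ell_2$ mechanism in $\mathbb R^d$ is tightly-$\kappa_d(\varepsilon)$-zCDP, where*

$$\kappa_d(\varepsilon)=\mathbb E\|Z+\varepsilon e_1\|-d\le\frac{\varepsilon^2}{2d}$$

*and $Z$ has density proportional to $e^{-\|z\|}$.*

*(b) The $\varepsilon$-DP logistic mechanism is tightly-$(\varepsilon\coth(\varepsilon/2)-2)$-zCDP.*

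Since $\kappa_1(\varepsilon)=\varepsilon+e^{-\varepsilon}-1$, the case $d=1$ of (a) is the Laplace theorem of [HM26].

The $\ell_2$ mechanism has mean squared error $d(d+1)\Delta^2/\varepsilon^2$. With $\varepsilon=\sqrt{2d\rho}$, it is $\rho$-zCDP and its error is $(d+1)\Delta^2/(2\rho)$. The $\rho$-zCDP Gaussian mechanism has error $d\Delta^2/(2\rho)$.

The concavity hypothesis cannot be dropped. Among power potentials on the line, it describes exactly when the theorem holds.

**Proposition 6.** *Let $d=1$ and $V(r)=r^\beta$. If $\beta>2$, then the mechanism is not $\rho$-zCDP for any finite $\rho$ and any $\Delta>0$. If $0<\beta<1$, then it is not $\kappa(\Delta)$-zCDP for any sufficiently small $\Delta>0$.*

#### 3.1.1 RDP Bound Derivation

By rotational symmetry, it suffices to study one pair for each shift length $t>0$. Put $h=t/2$, $P(z)=f(z-he_1)$ and $Q(z)=f(z+he_1)$, and write $R(\alpha;t)$ for the ratio $R(\alpha)$ of this pair. Define

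$$r_\pm=\|z\pm he_1\|,\qquad L=V(r_+)-V(r_-),\qquad W=\tfrac12\big(V(r_+)+V(r_-)\big),\qquad A_t=\frac{\partial L}{\partial z_1}.$$

With $s=\alpha-\frac12$, the function $P^\alpha Q^{1-\alpha}$ is proportional to $e^{-W+sL}$. Let $\mathbb E_{s,t}$ denote expectation under the probability density proportional to this function.

**Lemma 7.** *For all $\alpha>1$ and $\Delta>0$,*

$$R(\alpha;\Delta)=\int_0^\Delta\mathbb E_{\alpha-1/2,\,t}[A_t]\,dt .$$

*Proof.* Let $U(z)=V(\|z\|)$. After a translation, $e^{F(\alpha)}$ is a constant multiple of

$$J(t)=\int\exp\big(-\alpha U(z)+(\alpha-1)U(z+te_1)\big)\,dz .$$

We first check integrability. Concavity and positivity give $\psi(2r)\le2\psi(r)$ and $V(r)\ge r\psi(r)/2$. Hence, for $r\ge t$,

$$V(r+t)-V(r)\le 2t\psi(r)\le 4tV(r)/r .$$

The integrand of $J$ is therefore $O(e^{-U(z)/2})$, uniformly for bounded $\alpha$ and $t$. The function $U$ is locally Lipschitz and grows at least linearly, and its gradient grows at most linearly. This justifies differentiating under the integral and integrating by parts.

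Let $m_0$ and $m_1$ be the means of $\partial_1U(z)$ and $\partial_1U(z+te_1)$ under the normalized integrand of $J$. Differentiating in $t$ gives $(\log J)'=(\alpha-1)m_1$. The $z_1$-derivative of the integrand has integral zero, which gives $\alpha m_0=(\alpha-1)m_1$. Therefore

$$(\log J)'(t)=\alpha(\alpha-1)(m_1-m_0)=\alpha(\alpha-1)\,\mathbb E_{\alpha-1/2,\,t}[A_t].$$

Integrate over $t$, and use that $F(\alpha)=0$ when $t=0$. ∎

#### 3.1.2 From RDP to zCDP

The order now enters only through the measure. The next lemma shows that raising the order moves this measure toward smaller values of $A_t$.

**Lemma 8.** *For every $t>0$, the function $s\mapsto\mathbb E_{s,t}[A_t]$ is nonincreasing on $[\frac12,\infty)$.*

*Proof.* Write $A=A_t$. Under the reflection $z_1\mapsto-z_1$, the functions $W$ and $A$ are even and $L$ is odd. Thus $\mathbb E_{s,t}[A]$ is the mean of $A$ under the distribution $\nu_s$ on $\{z_1>0\}$ with density proportional to $e^{-W}\cosh(sL)$. On this half-space, $L\ge0$.

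Fix $s'>s$. The function $w=\cosh(s'L)/\cosh(sL)$ is nondecreasing in $L$, and

$$\mathbb E_{s',t}[A]=\frac{\mathbb E_{\nu_s}[Aw]}{\mathbb E_{\nu_s}[w]}.$$

It therefore suffices to verify the hypotheses of Lemma 1.

**The case $d=1$.** We have

$$A(z)=\begin{cases}\psi(h+z)+\psi(h-z),&0<z<h,\\ \psi(z+h)-\psi(z-h),&z>h.\end{cases}$$

Both pieces are nonincreasing by concavity, and the jump at $h$ is $-2\psi(0+)\le0$. Since $L'=A\ge0$, the function $w$ is nondecreasing. Lemma 1 applies.

**Coordinates for $d\ge2$.** We use prolate spheroidal coordinates $\xi>1$ and $0<\zeta<1$, defined by $r_\pm=h(\xi\pm\zeta)$. Then

$$z_1=h\xi\zeta,\qquad \|(z_2,\dots,z_d)\|=h\sqrt{(\xi^2-1)(1-\zeta^2)} .$$

Under $\nu_s$, the density of $(\xi,\zeta)$ is

$$m(\xi,\zeta)\propto(\xi^2-\zeta^2)\big[(\xi^2-1)(1-\zeta^2)\big]^{(d-3)/2}e^{-W}\cosh(sL).$$

Write $\psi_\pm=\psi(r_\pm)$. Since $\partial_\xi L=h(\psi_+-\psi_-)\ge0$ and $\partial_\zeta L=h(\psi_++\psi_-)\ge0$, both $L$ and $w$ are nondecreasing in each coordinate.

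**The condition on the density.** We have

$$\partial_\xi\log m=\frac{2\xi}{\xi^2-\zeta^2}+\frac{(d-3)\xi}{\xi^2-1}-\frac h2(\psi_++\psi_-)+sh(\psi_+-\psi_-)\tanh(sL).$$

Each of the four terms is nondecreasing in $\zeta$. For the third, this is the concavity of $\psi$. The fourth is a product of nonnegative nondecreasing functions. Hence $m$ satisfies the condition of Lemma 1.

**Monotonicity of $A$.** We have $A=\psi_+c_+-\psi_-c_-$, where

$$c_\pm=\frac{\xi\zeta\pm1}{\xi\pm\zeta},\qquad \partial_\xi c_\pm=\mp\frac{h^2(1-\zeta^2)}{r_\pm^2},\qquad \partial_\zeta c_\pm=\frac{h^2(\xi^2-1)}{r_\pm^2}.$$

The function $A$ is locally Lipschitz, so it suffices to check the signs of its partial derivatives almost everywhere on each coordinate line. Put

$$\delta=\psi'(r_-)-\psi'(r_+),\qquad b_\pm=\psi_\pm-r_\pm\psi'(r_\pm).$$

All three numbers are nonnegative, because $\psi$ is concave and positive. Differentiating $A$ and substituting $\psi_\pm=r_\pm\psi'(r_\pm)+b_\pm$ gives

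$$\partial_\xi A=-h\zeta\delta-h^2(1-\zeta^2)\Big(\frac{b_+}{r_+^2}+\frac{b_-}{r_-^2}\Big),\qquad
\partial_\zeta A=-h\xi\delta+h^2(\xi^2-1)\Big(\frac{b_+}{r_+^2}-\frac{b_-}{r_-^2}\Big).$$

The first expression is nonpositive. For the second, the tangent inequality $\psi_+-\psi_-\le(r_+-r_-)\psi'(r_-)$ is equivalent to $b_+-b_-\le r_+\delta$. Since $r_-\le r_+$, the last parenthesis is at most $(b_+-b_-)/r_+^2\le\delta/r_+$. Consequently,

$$\partial_\zeta A\le-h\delta\Big(\xi-\frac{\xi^2-1}{\xi+\zeta}\Big)=-h\delta c_+\le0 .$$

Thus Lemma 1 applies in this case too. ∎

*Proof of Theorem 4.* By Lemmas 7 and 8, $R(\alpha;t)$ is nonincreasing in $\alpha$. Convexity of $U$ gives $A_t\ge0$, so $R(\alpha;t)$ is nondecreasing in $t$. Both statements extend to $\alpha=1$ by continuity. The supremum over $\alpha\ge1$ and $t\le\Delta$ is therefore $R(1;\Delta)=\kappa(\Delta)$. It is attained by any neighbors that realize the sensitivity.

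Next, $\kappa'(t)=\int\partial_1U(z)f(z-te_1)\,dz$. This gives $\kappa'(0)=0$ and $\kappa''(0)=\mathbb E[(\partial_1U(Z))^2]=I$, so $\kappa(t)\sim It^2/2$.

Finally, apply group privacy to the tight bound for sensitivity $\Delta/m$. This gives $\kappa(\Delta)\le m^2\kappa(\Delta/m)$ for every integer $m\ge1$. Letting $m\to\infty$ yields $\kappa(\Delta)\le I\Delta^2/2$. ∎

*Proof of Corollary 5.* Rescale so that the noise has unit scale and the sensitivity is $\varepsilon$. For (a), take $\psi=1$. Then $I=1/d$, and $\|Z\|$ is Gamma distributed with mean $d$.

For (b), take $\psi(r)=\tanh(r/2)$. Up to a constant, $V(|z|)=2\log(1+e^z)-z$. Since $e^Z/(1+e^Z)$ is uniform on $[0,1]$,

$$\kappa(\varepsilon)=-\varepsilon+2\int_0^1\log\big(1+(e^\varepsilon-1)u\big)\,du=\varepsilon\coth(\varepsilon/2)-2.\qquad∎$$

#### 3.1.3 Failure Outside the Class

*Proof of Proposition 6.* Take $P(z)=f(z)$ and $Q(z)=f(z+\Delta)$, with privacy loss $L(z)=|z+\Delta|^\beta-|z|^\beta$. For every interval $S$,

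$$F(\alpha)\ge(\alpha-1)\min_SL+\log P(S).$$

If $\beta>2$, take $S=[\alpha\Delta,\alpha\Delta+1]$. There $L\ge\beta\Delta^\beta\alpha^{\beta-1}$. Hence $F(\alpha)\ge(\beta-1-o(1))(\alpha\Delta)^\beta$ as $\alpha\to\infty$, and $R(\alpha)\to\infty$.

If $\beta<1$, take $S=[0,\Delta]$. There $L\ge\ell:=(2^\beta-1)\Delta^\beta$, and $P(S)=\Theta(\Delta)$ as $\Delta\to0$. Choosing $\alpha-1=2\log(1/P(S))/\ell$ gives

$$R(\alpha)=\Omega\big(\Delta^{2\beta}/\log(1/\Delta)\big).$$

On the other hand,

$$2\kappa(\Delta)=\mathbb E\big[|Z+\Delta|^\beta+|Z-\Delta|^\beta-2|Z|^\beta\big].$$

The integrand is nonpositive for $|Z|\ge\Delta$ by concavity, and it is $O(\Delta^\beta)$ otherwise. So $\kappa(\Delta)=O(\Delta^{1+\beta})$, which is less than $R(\alpha)$ for small $\Delta$. ∎

### 3.2 Permute-and-Flip

Let $g_1,\dots,g_N$ be real-valued scores, each of sensitivity at most $\Delta$. The $\varepsilon$-DP *permute-and-flip* mechanism [MS20] has the same output distribution as report noisy max with exponential noise [DKS+21]. That is, it returns the index $i$ maximizing $\varepsilon g_i(x)/(2\Delta)+E_i$, where the $E_i$ are independent standard exponentials.

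For $\omega\in[e^{-\varepsilon},1]$, set

$$\bar\omega=e^{-\varepsilon}/\omega,\qquad P_\omega=\mathrm{Ber}(1-\omega/2),\qquad Q_\omega=\mathrm{Ber}(\bar\omega/2).$$

**Theorem 9 (zCDP for permute-and-flip).** *For any number of candidates and any scores, the $\varepsilon$-DP permute-and-flip mechanism is $\rho_{PF}(\varepsilon)$-zCDP, where*

$$\rho_{PF}(\varepsilon)=\max_{e^{-\varepsilon}\le\omega\le1}D_1(P_\omega\|Q_\omega).$$

*Some instance with two candidates is tightly-$\rho_{PF}(\varepsilon)$-zCDP. Furthermore, $\rho_{PF}(\varepsilon)\sim\varepsilon^2/2$ as $\varepsilon\to0$, and $\rho_{PF}(\varepsilon)=\varepsilon-\log\varepsilon-1+\log4+o(1)$ as $\varepsilon\to\infty$.*

For comparison, the bounded range theorem of [HM26] gives the exponential mechanism the parameter $\frac{\varepsilon}{e^\varepsilon-1}+\log\frac{e^\varepsilon-1}{\varepsilon}-1$. Permute-and-flip thus costs four times as much in the limit of small $\varepsilon$, but only an additive $\log4$ more in the limit of large $\varepsilon$.

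#### 3.2.1 RDP Bound Derivation

Put $w_i=e^{\varepsilon g_i(x)/(2\Delta)}$. The mechanism returns the index minimizing $U_i/w_i$, where the $U_i=e^{-E_i}$ are independent and uniform on $[0,1]$. Scaling all weights by one factor does not change the output. We may therefore assume that the weights $w,w'$ of two neighboring inputs satisfy

$$w_i\le w_i'\le e^\varepsilon w_i\quad\text{for all }i.$$

Let $Q$ and $P$ be the output distributions for $w$ and $w'$, respectively. The next lemma limits how far one probability can rise while another falls.

**Lemma 10.** *For any two candidates $i\ne j$, there is $\omega\in[e^{-\varepsilon},1]$ such that*

$$\frac{P(i)}{Q(i)}\le e^\varepsilon\omega(2-\omega),\qquad \frac{Q(j)}{P(j)}\le e^\varepsilon\bar\omega(2-\bar\omega).$$

*Proof.* Define the random variable

$$m=\min\Big\{\frac1{w_i},\ \frac1{w_j},\ \min_{l\ne i,j}\frac{U_l}{w_l}\Big\}.$$

Define $m'$ in the same way from $w'$, using the same $U_l$. Then $e^{-\varepsilon}m\le m'\le m$, so $\omega:=\mathbb Em'/\mathbb Em$ lies in $[e^{-\varepsilon},1]$.

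Conditioning on the $U_l$ with $l\ne i,j$ gives

$$Q(i)=\mathbb E\int_0^m w_i(1-w_ju)\,du=w_i\,\mathbb E\big[m(1-w_jm/2)\big],$$

and likewise for $P(i)$. Let $\varphi(x)=x-x^2/2$, $X=w_jm$ and $Y=w_jm'$. Then $0\le Y\le X\le1$ and $\mathbb EY=\omega\,\mathbb EX$. Using $w_i'\le e^\varepsilon w_i$ and $w_j'\ge w_j$, we obtain

$$\frac{P(i)}{Q(i)}\le e^\varepsilon\,\frac{\mathbb E\varphi(Y)}{\mathbb E\varphi(X)}.$$

Expanding both sides verifies the identity

$$\omega(2-\omega)\varphi(X)-\varphi(Y)=(1-\omega)(\omega X-Y)+\tfrac12(\omega X-Y)^2+\omega(X-Y)(1-X).$$

On the right, the first term has mean zero and the other two are nonnegative. This proves the first inequality.

For the second, apply the same argument to the weights $w'\le e^\varepsilon w\le e^\varepsilon w'$, with $i$ and $j$ exchanged. The two minima are now $m'$ and $e^{-\varepsilon}m$. The ratio of their means is $e^{-\varepsilon}\mathbb Em/\mathbb Em'=\bar\omega$. ∎

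**Proposition 11 (RDP of permute-and-flip).** *For every pair of neighboring inputs, there is $\omega\in[e^{-\varepsilon},1]$ such that $D_\alpha(P\|Q)\le D_\alpha(P_\omega\|Q_\omega)$ for all $\alpha\ge1$. Every pair $(P_\omega,Q_\omega)$ occurs for some instance with two candidates.*

*Proof.* Assume $P\ne Q$. Apply Lemma 10 to a maximizer $i$ and a minimizer $j$ of $P/Q$. The two bounds in that lemma equal

$$\frac{2-\omega}{\bar\omega}=\frac{P_\omega(1)}{Q_\omega(1)}\qquad\text{and}\qquad\frac{2-\bar\omega}{\omega}=\frac{Q_\omega(0)}{P_\omega(0)}.$$

Lemma 2 now gives the first claim.

For the second, take $w=(\bar\omega,1)$ and $w'=(1/\omega,1)$. Up to scaling, this change raises the first score by $\Delta$ and lowers the second by $\Delta$. The first candidate wins with probability $\bar\omega/2$ under $w$ and $1-\omega/2$ under $w'$. ∎

#### 3.2.2 From RDP to zCDP

We bound the ratio $R(\alpha)$ of each pair $(P_\omega,Q_\omega)$ by the KL divergence of a possibly different pair from the same family.

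*Proof of Theorem 9.* Fix $\omega$ and $\alpha>1$. Let $\sigma(y)=1/(1+e^{-y})$, and note that $\sigma'$ is even and decreasing in $|y|$. Write

$$Q_\omega=\mathrm{Ber}(\sigma(u)),\qquad P_\omega=\mathrm{Ber}(\sigma(u+\eta)).$$

Then $\eta>0$ and $-\eta\le u\le0$. For this pair, $F''(s)=\eta^2\sigma'(u+\eta s)$. Taylor's formula and $F(0)=F(1)=0$ give

$$R(\alpha)=\frac{\eta^2}2\,\mathbb E\,\sigma'(u+\eta S_\alpha),\tag{1}$$

where $S_\alpha$ has density $2s/\alpha$ on $[0,1]$ and $2(\alpha-s)/(\alpha(\alpha-1))$ on $[1,\alpha]$. At order one, the corresponding variable $S_1$ has density $2s$ on $[0,1]$. Thus, for real $v$,

$$K(v):=D_1\big(\mathrm{Ber}(\sigma(v+\eta))\,\|\,\mathrm{Ber}(\sigma(v))\big)=\frac{\eta^2}2\,\mathbb E\,\sigma'(v+\eta S_1)=\int_0^\eta y\,\sigma'(v+y)\,dy .$$

**Reducing the order to one.** Let $T(s)=\sqrt{\Pr[S_\alpha\le s]}$. Then $T(S_\alpha)$ is distributed as $S_1$. On $[0,1]$ we have $T(s)=s/\sqrt\alpha$. On $[1,\alpha]$ the density of $S_\alpha$ is at most $2/\alpha$ and $T\ge1/\sqrt\alpha$, so $T'\le1/\sqrt\alpha$. Hence $T$ is $1$-Lipschitz. Since $-u/\eta\in[0,1]$, it follows that

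$$|u+\eta S_\alpha|\ge\eta\,\big|T(S_\alpha)-T(-u/\eta)\big|=\big|u/\sqrt\alpha+\eta T(S_\alpha)\big| .$$

By (1), $R(\alpha)\le K(u/\sqrt\alpha)$.

**Returning to the family.** Integration by parts gives

$$K'(v)=\eta\sigma'(v+\eta)-\int_0^\eta\sigma'(v+y)\,dy .$$

This is nonpositive for $v\ge-\eta/2$, because then $|v+y|\le v+\eta$ on the range of integration. So $R(\alpha)\le K(v)$ for $v=\min\{u/\sqrt\alpha,-\eta/2\}$. This $v$ lies in $[-\eta,0]$ and satisfies $|v+\eta/2|\le|u+\eta/2|$. Therefore

$$4\sigma(v)\big(1-\sigma(v+\eta)\big)=\frac4{1+e^\eta+2e^{\eta/2}\cosh(v+\eta/2)}\ \ge\ 4\sigma(u)\big(1-\sigma(u+\eta)\big)=e^{-\varepsilon}.$$

Put $\omega'=2(1-\sigma(v+\eta))\le1$. The last display gives $e^{-\varepsilon}/(2\omega')\le\sigma(v)\le1/2$, and in particular $\omega'\ge e^{-\varepsilon}$. The divergence $D_1(\mathrm{Ber}(p)\|\mathrm{Ber}(q))$ is decreasing in $q$ for $q\le p$. Hence

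$$R(\alpha)\le K(v)\le D_1(P_{\omega'}\|Q_{\omega'})\le\rho_{PF}(\varepsilon).$$

Together with Proposition 11, this proves the upper bound and its tightness.

**Asymptotics.** The mechanism is $\varepsilon$-DP, so $\rho_{PF}\le\varepsilon^2/2$. The choice $\omega=e^{-\varepsilon/2}$ gives the lower bound $(1-e^{-\varepsilon/2})\log(2e^{\varepsilon/2}-1)\sim\varepsilon^2/2$. For large $\varepsilon$, write

$$D_1(P_\omega\|Q_\omega)=\varepsilon+\Big(\log\omega-\frac{\omega\varepsilon}2\Big)+\Big(1-\frac\omega2\Big)\log(2-\omega)-\frac\omega2\log(2-\bar\omega).$$

This is at most $\varepsilon+(\log(2/\varepsilon)-1)+\log2$, and $\omega=2/\varepsilon$ attains that value up to $o(1)$. ∎

## 4 Local DP Mechanisms

In the local model, the input is a single symbol and any two inputs are neighbors.

### 4.1 $k$-Randomized Response

The $\varepsilon$-DP $k$-RR mechanism [KBR16] reports the true symbol with probability $e^\varepsilon/(e^\varepsilon+k-1)$, and each other symbol with probability $1/(e^\varepsilon+k-1)$.

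To state its tight bound, let $0<\tau\le\tanh(\varepsilon/2)$ and define

$$F_{\varepsilon,\tau}(\alpha)=\log\left(1+\tau\,\frac{\cosh((\alpha-\frac12)\varepsilon)-\cosh(\varepsilon/2)}{\sinh(\varepsilon/2)}\right),\qquad \tau^*(\varepsilon)=\coth\frac\varepsilon2-\frac2\varepsilon .$$

When $\tau<\tau^*(\varepsilon)$, Proposition 14 below shows that the equation

$$\alpha(\alpha-1)F_{\varepsilon,\tau}'(\alpha)=(2\alpha-1)F_{\varepsilon,\tau}(\alpha)\tag{2}$$

has exactly one root $\alpha^*>1$. Set

$$\rho(\varepsilon,\tau)=\begin{cases}\varepsilon\tau,&\tau\ge\tau^*(\varepsilon),\\[2pt] F_{\varepsilon,\tau}'(\alpha^*)/(2\alpha^*-1),&\tau<\tau^*(\varepsilon).\end{cases}$$

**Theorem 12 (zCDP for $k$-RR).** *For every $k\ge2$, the $\varepsilon$-DP $k$-RR mechanism is tightly-$\rho(\varepsilon,\tau_k)$-zCDP, where $\tau_k=\frac{e^\varepsilon-1}{e^\varepsilon-1+k}$. This value equals the KL divergence $\varepsilon\tau_k$ if and only if*

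$$k\le k^*(\varepsilon):=\frac{2(e^\varepsilon-1)(e^\varepsilon-1-\varepsilon)}{\varepsilon(e^\varepsilon+1)-2e^\varepsilon+2}.$$

*For fixed $\varepsilon$, it is $(1+o(1))\,\varepsilon^2/(4\log k)$ as $k\to\infty$.*

The threshold $k^*$ comes from [HM26]. They proved that the KL bound fails above it and holds for $k\le6$, and remarked that their argument extends to moderately larger $k$. Above the threshold they gave only non-tight bounds. For large $k$ the better of these is asymptotic to $2\varepsilon^2/\log k$, eight times the true value.

#### 4.1.1 RDP Bound Derivation

Call a pair $(P,Q)$ *$(\varepsilon,\tau)$-ternary* if its privacy loss takes values in $\{-\varepsilon,0,\varepsilon\}$ and its total variation distance is $\tau>0$. This is the extremal pair of [GI23]. Every pair of distinct inputs to $k$-RR gives an $(\varepsilon,\tau_k)$-ternary pair.

**Lemma 13.** *An $(\varepsilon,\tau)$-ternary pair has $\tau\le\tanh(\varepsilon/2)$, $F=F_{\varepsilon,\tau}$ and $D_1(P\|Q)=\varepsilon\tau$.*

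*Proof.* Compute the total variation distance once from the event that the loss is positive, and once from the event that it is negative. This shows that, under $P$, the losses $\varepsilon$ and $-\varepsilon$ have probabilities $\tau/(1-e^{-\varepsilon})$ and $\tau/(e^\varepsilon-1)$. Their sum is $\tau\coth(\varepsilon/2)$, which must be at most $1$. Substituting these probabilities into $e^{F(\alpha)}=\mathbb E_P[(P/Q)^{\alpha-1}]$ and into $\mathbb E_P\log(P/Q)$ gives the two formulas. ∎

#### 4.1.2 From RDP to zCDP

The RDP curve of a ternary pair need not be concave. We instead use $(\alpha-\frac12)^2$ as the variable, which turns $R$ into the slope of a chord.

**Proposition 14.** *For an $(\varepsilon,\tau)$-ternary pair, $\sup_{\alpha\ge1}R(\alpha)=\rho(\varepsilon,\tau)$. More precisely:*

*(a) If $\tau\ge\tau^*(\varepsilon)$, then $R$ is strictly decreasing on $[1,\infty)$.*

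*(b) If $\tau<\tau^*(\varepsilon)$, then (2) has a unique root $\alpha^*>1$, and $\alpha^*\le1/\tau$. The function $R$ is strictly increasing on $[1,\alpha^*]$ and strictly decreasing afterwards.*

*Proof.* Put $u=(\alpha-\frac12)^2$ and $c=\sinh(\varepsilon/2)/\tau-\cosh(\varepsilon/2)\ge0$. With $G(u)=\log(c+\cosh(\varepsilon\sqrt u))$, Lemma 13 gives

$$R(\alpha)=\frac{G(u)-G(1/4)}{u-1/4}.$$

Write $z=\varepsilon\sqrt u$. Then $G'(u)=\varepsilon^2/(2\phi(z))$, where $\phi(z)=z(c+\cosh z)/\sinh z$. Differentiating,

$$\phi'(z)=\frac{z\cosh z-\sinh z}{\sinh^2z}\,\big(H(z)-c\big),$$

where

$$H(z)=\frac{\sinh z\cosh z-z}{z\cosh z-\sinh z}=\frac{\sum_{n\ge1}4^n z^{2n+1}/(2n+1)!}{\sum_{n\ge1}2n\,z^{2n+1}/(2n+1)!}.$$

Thus $H(z)$ is a weighted mean of the strictly increasing sequence $4^n/(2n)$. The weights increase with $z$ in likelihood ratio order, so $H$ is strictly increasing, and it tends to infinity. Moreover, $G''(u)$ has the sign of $c-H(z)$.

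The order $\alpha=1$ corresponds to $z=\varepsilon/2$. Since $\cosh z+H(z)=z\sinh^2z/(z\cosh z-\sinh z)$, we have

$$c\le H(\varepsilon/2)\iff\tau\ge\tau^*(\varepsilon).$$

The derivative of $R$ has the sign of

$$N(u)=(u-\tfrac14)G'(u)-G(u)+G(\tfrac14),$$

and $N(1/4)=0$ and $N'(u)=(u-\frac14)G''(u)$.

In case (a), $N'<0$ for $u>1/4$, so $R$ is strictly decreasing and its supremum is $R(1)=\varepsilon\tau$.

In case (b), $N$ first strictly increases and then strictly decreases. It must become negative, because $0<R(\alpha)\le\varepsilon/\alpha$. So $R'$ has exactly one zero $\alpha^*>1$, where it changes from positive to negative. The equation $R'=0$ is (2), and at its root $R=F'/(2\alpha-1)$. Finally, $\varepsilon\tau<R(\alpha^*)\le\varepsilon/\alpha^*$ gives the bound on $\alpha^*$. ∎

In case (b), $\alpha^*$ can be computed by bisection on $[1,1/\tau]$. This provides the numerical procedure requested in [HM26].

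*Proof of Theorem 12.* Proposition 14 gives the tight bound. The inequality $\tau_k\ge\tau^*(\varepsilon)$ rearranges to $k\le k^*(\varepsilon)$.

For the asymptotics, let $p=e^\varepsilon/(e^\varepsilon+k-1)$ be the probability of loss $\varepsilon$, and assume $p<1/2$. With $\lambda=(\alpha-1)\varepsilon$,

$$pe^\lambda\le e^{F(\alpha)}\le1-p+pe^\lambda .$$

Use the left inequality at $\lambda=2\log(1/p)$. For the right inequality, Lemma 3 gives

$$R(\alpha)\le\frac1\alpha\cdot p\varepsilon+\frac{\alpha-1}\alpha\cdot\frac{\varepsilon^2}{4\log((1-p)/p)}.$$

Altogether,

$$\frac{\varepsilon^2}{4\log(1/p)+2\varepsilon}\le\rho(\varepsilon,\tau_k)\le\max\Big\{p\varepsilon,\ \frac{\varepsilon^2}{4\log((1-p)/p)}\Big\}.$$

Both sides are $(1+o(1))\,\varepsilon^2/(4\log k)$. ∎

### 4.2 Unary Encoding

Fix $0<q<p<1$. *Unary encoding* reports one independent bit per symbol. The bit of the true symbol equals $1$ with probability $p$, and every other bit equals $1$ with probability $q$. The mechanism is $\varepsilon$-DP with $e^\varepsilon=\frac{p(1-q)}{q(1-p)}$. *Optimized unary encoding* (OUE) [WBLJ17] takes $p=1/2$ and $q=1/(e^\varepsilon+1)$.

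**Proposition 15.** *Unary encoding is tightly-$\rho(\varepsilon,p-q)$-zCDP. In particular, OUE is tightly-$\rho(\varepsilon,\frac12\tanh\frac\varepsilon2)$-zCDP. This value equals $\frac\varepsilon2\tanh\frac\varepsilon2$ if and only if $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\approx3.21$ is the unique positive solution of $\varepsilon(3+\cosh\varepsilon)=4\sinh\varepsilon$.*

*Proof.* For two distinct inputs, only two bits differ in distribution. The loss is $\varepsilon$ when these bits are $(1,0)$, is $-\varepsilon$ when they are $(0,1)$, and is zero otherwise. The pair is thus ternary with $\tau=p(1-q)-q(1-p)=p-q$, and Proposition 14 applies.

For OUE, the condition $\tau\ge\tau^*(\varepsilon)$ rearranges to

$$0\ge\varepsilon(3+\cosh\varepsilon)-4\sinh\varepsilon=\varepsilon^3\sum_{n\ge1}\frac{(2n-3)\,\varepsilon^{2n-2}}{(2n+1)!}.$$

The last sum is strictly increasing in $\varepsilon$, from $-1/6$ to infinity. ∎

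## 5 Staircase Mechanisms

For $\gamma\in[0,1]$, the $\varepsilon$-DP *staircase mechanism* [GV14] adds noise $Z$ with density proportional to $e^{-\varepsilon\lfloor|z|/\Delta+1-\gamma\rfloor}$. The discrete version applies to integer-valued functions and uses the same expression as a mass function on $\mathbb Z$, with $\gamma\Delta\in\{1,\dots,\Delta\}$.

**Proposition 16.** *The continuous and discrete staircase mechanisms are tightly-$\rho(\varepsilon,\tau)$-zCDP, where $\tau=\Pr[-\Delta/2\le Z<\Delta/2]$. In the continuous case, with the choice $\gamma=1/(1+e^{\varepsilon/2})$ that minimizes expected absolute error, the tight bound for every $\varepsilon$ is*

$$\varepsilon\,(1-e^{-\varepsilon})\big(1-\tfrac12e^{-\varepsilon/2}\big).$$

*Proof.* A shift by $0<t\le\Delta$ changes the floor by at most one, so the resulting pair is ternary. The noise is symmetric and unimodal, so the total variation distance is $\Pr[-t/2\le Z<t/2]$. This distance is nondecreasing in $t$, and $F_{\varepsilon,\tau}(\alpha)$ is increasing in $\tau$ for $\alpha>1$. The worst shift is therefore $t=\Delta$, and Proposition 14 gives the first claim.

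In the continuous case, put $b=e^{-\varepsilon}$. Integrating the density (see also [GI23]) gives

$$\tau=\frac{(1-b)\big(b+2(1-b)\min\{\gamma,\frac12\}\big)}{2\big(b+(1-b)\gamma\big)}.$$

For the stated $\gamma$, we have $b+(1-b)\gamma=\sqrt b$, and so

$$\tau=(1-b)\big(1-\sqrt b/2\big)\ge1-\sqrt b .$$

With $z=\varepsilon/2$, the inequalities $\sinh z\ge z$ and $1+z\le e^z$ give

$$\tau^*(\varepsilon)=1+\frac{e^{-z}}{\sinh z}-\frac1z\le1-\frac{1-e^{-z}}z\le1-e^{-z}\le\tau .$$

Hence $\rho(\varepsilon,\tau)=\varepsilon\tau$. ∎

## 6 Conclusion

The equality between the zCDP parameter and the KL divergence, proved in [HM26] for Laplace noise, holds for radial noise in any dimension whenever the derivative of the potential is concave. It also holds for the worst case of permute-and-flip. For $k$-RR, unary encoding and staircase noise, it holds exactly when the total variation distance is at least $\coth(\varepsilon/2)-2/\varepsilon$, and equation (2) gives the answer otherwise.

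Two mechanisms from the list in [HM26] remain open: the Sparse Vector Technique, and report noisy max with Laplace noise. We also do not prove an analogue of Theorem 4 on the integers. Such an analogue would need a different argument, because for the discrete Gaussian the ratio $D_\alpha/\alpha$ is not monotone and returns to its maximum at every integer order [CKS20].
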